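# The Price of Passivity: How Many Learning Problems Can Favor Your Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Famine of Forte bounds by $p/q$ the proportion of problems on which an algorithm succeeds with probability at least $q$, where $p$ is the success probability of blind guessing. We determine the largest attainable proportion for supervised learning from $m$ random examples, up to a factor $e^{o(\sqrt m)}$. For classification it is $p\,e^{-(C+o(1))\sqrt m}$, where $C$ is explicit and positive at every confidence level. For an arbitrary finite loss function and label distribution we find the exponential rate, and also the second-order term whenever the rate has a unique optimizer. The upper bounds hold for all algorithms. They rest on a central limit theorem for the information in a random sample, which needs no independence assumption on the labels. We also show that the classifiers with the widest range of success must learn abruptly: with slightly fewer examples, no algorithm beats chance on average over their favorable problems.

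## I. Introduction

**RIVERBEND County.** You are responsible for thousands of wells, each either safe or contaminated. Residents have mailed in water from a random selection of them. You must label the rest, and you may get at most one in ten wrong. Your procedure handles a pattern of contamination if it meets this standard for nine out of ten possible mailings. No procedure handles every pattern, so you would like one that handles as many as possible.

Conservation laws and No Free Lunch theorems [2], [3] fix your average performance. Over all patterns, every procedure succeeds with the probability $p$ of blind guessing. Montañez [1] moved the question from averages to proportions. His Famine of Forte, an application of Markov's inequality, says that a proportion of at most $p/q$ of search problems can give success probability $q$. Later work obtained bounds of this form for biased search [4] and for other performance measures [5].

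These bounds do not say what can be achieved. To approach $p/q$, a learner must gather its successes on a single set of problems, even though its training set is different each time. This leaves the basic question open:

> *What proportion of learning problems can one algorithm actually solve?*

## II. Contributions

We first answer the question for classification (Theorem 1). The bound $p/q$ is too large by a factor $e^{\Theta(\sqrt m)}$, and we find the constant in the exponent. We then treat arbitrary finite losses and label distributions (Theorem 2), where the Markov bound can be too large by an exponential factor. Lastly, we show that nearly optimal classifiers must learn abruptly (Theorem 3). To our knowledge, matching bounds on these proportions were not previously known.

Our constructions use Shannon's random coding [6]. Square-root corrections are familiar from channel coding [7], [8], and bivariate Gaussian quantiles appear in achievability bounds for coding with side information [9]. The rate in Theorem 2 is a relative of the weighted covering rates in [10].

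The main work lies in the upper bounds, since the favorable problems of an arbitrary algorithm need not resemble a code. We use the monotonicity of average conditional entropy [11], in the manner of area theorems [12]. Comparing predictions from two different sets of coordinates is an idea also used in [13]. Our conclusion, that a log-likelihood cannot be too concentrated, is in the spirit of [14], though the setting and proof differ.

## III. Search Framework

### A. The Learning Problem

The instance space is $[n]=\{1,\dots,n\}$, and the label set $\mathcal Y$ has a fixed size $K\ge2$. A **concept** is a vector $c\in\mathcal Y^n$. The training set $S$ is a uniformly random $m$-subset of $[n]$.

In the terminology of [1], the **information resource** is $F=(S,c_S)$. The **search space** $\Omega$ consists of all labelings of the unseen instances $S^c$. The **target set** $T$ consists of those that differ from $c$ in at most $r$ places. Thus
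$$p=\frac{|T|}{|\Omega|}=K^{-(n-m)}\sum_{e=0}^r\binom{n-m}{e}(K-1)^e .$$

### B. The Learning Algorithm

An algorithm is any rule, possibly randomized, that maps $F$ to a hypothesis $h\in\Omega$. We place no limit on computation. This also covers iterative searches scored by expected per-query probability of success, which reduce to a single draw by [1, Lemma 1].

## IV. Measuring Performance

Fix $q\in(0,1)$. A concept $c$ is **favorable** for an algorithm if $\Pr(h\in T\mid c)\ge q$, where the probability is over the training set and the algorithm's randomness. The algorithm's **forte** $\rho$ is the proportion of concepts that are favorable. Let $\rho^*$ be the largest forte of any algorithm. Since the average success probability is $p$, Markov's inequality gives $\rho^*\le p/q$.

Logarithms are natural, $D$ is relative entropy, $\Phi$ is the standard normal distribution function, and
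$$\sigma=\sqrt{m(n-m)/n}.$$

## V. Main Results

Proofs are collected in the Appendix.

### A. The Price of Passivity

**Theorem 1 (Price of Passivity).** *Let $m\to\infty$ with $m/n\to\alpha\in[0,1)$ and $r/(n-m)\to\varepsilon\in(0,1-1/K)$. Define*
$$\theta=\ln\frac{(K-1)(1-\varepsilon)}{\varepsilon},\qquad v=\theta^2\varepsilon(1-\varepsilon).$$
*Then*
$$\ln\rho^*=\ln p-2\sqrt v\;\Phi^{-1}\!\Big(\frac{1+q}{2}\Big)\,\sigma+o(\sqrt m).$$

The instance space may be arbitrarily large compared with $m$.

An algorithm attaining this value stores a list of prototypes and outputs one that fits the training data. Its favorable concepts are noisy copies of the prototypes, and it can fail in two ways. If too much of the noise falls inside the training set, the prototype cannot be identified. If too little does, the remaining noise exceeds the error budget. This explains the two-sided quantile, and why there is a loss even when $q<1/2$. The theorem shows that no algorithm escapes this tradeoff.

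### B. General Losses

Now let predictions lie in a finite set $\mathcal Z$, with loss $\ell:\mathcal Y\times\mathcal Z\to\mathbb R$. Success means $\sum_{i\notin S}\ell(c_i,h_i)\le\varepsilon(n-m)$. We measure the forte by $\pi^n$, where $\pi$ is a positive distribution on $\mathcal Y$. Uniform $\pi$ gives ordinary proportions.

Fix $\alpha\in(0,1)$. For a joint distribution $P$ of $(Y,Z)$, put
$$f(P)=D(P_Y\|\pi)+(1-\alpha)I(Y;Z),\qquad \Lambda=\min\{f(P):\mathbb E_P\ell\le\varepsilon\}.$$

**Theorem 2 (Forte Under General Losses).** *Let $m=\lfloor\alpha n\rfloor$ and $\min\ell<\varepsilon<\min_z\mathbb E_\pi\ell(Y,z)$. Then $\ln\rho^*=-n\Lambda+o(n)$.*

*Suppose also that the minimizer $P^*$ is unique. Define*
$$j(y,z)=\ln\frac{P^*(y\mid z)}{P^*_Y(y)},\qquad g(y)=\ln\frac{P^*_Y(y)}{\pi(y)}.$$
*Let $(G_1,G_2)$ be a centered Gaussian vector whose covariance is that of $\big(j,\,-j-g/(1-\alpha)\big)$ under $P^*$. Then*
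$$\ln\rho^*=-n\Lambda-\psi(q)\,\sigma+o(\sqrt n),$$
*where $\psi(q)=\inf\{a+b:\Pr(G_1\le a,\ G_2\le b)\ge q\}$.*

The two Gaussian coordinates correspond to the two ways of failing. In the setting of Theorem 1, $G_2=-G_1$.

### C. All or Nothing

**Theorem 3 (Abrupt Learning).** *In the setting of Theorem 1, consider algorithms with $\rho\ge p\,e^{-o(m)}$, and draw $c$ uniformly from their favorable concepts. Fix $\delta>0$. Every algorithm that receives at most $(1-\delta)m$ random examples of $c$ has expected accuracy at most $1/K+o(1)$ on unseen instances.*

Thus an algorithm whose favorable problems can be learned gradually gives up an exponential factor of forte.

## VI. Examples

### A. Classification from Independent Examples

Suppose the examples are independent and uniform, success means true error at most $\varepsilon$, and $m^2=o(n)$. The examples are distinct with probability $1-o(1)$, and reproducing the training labels can only help. Theorem 1 therefore applies with $r=\lfloor\varepsilon n\rfloor$.

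Let $p_0$ be the proportion of concepts within error $\varepsilon$ of a fixed hypothesis. Comparing the largest terms in the binomial sums for $p$ and $p_0$ gives
$$\rho^*=p_0\,\big(K(1-\varepsilon)\big)^m\exp\Big(-2\Phi^{-1}\big(\tfrac{1+q}2\big)\sqrt{vm}+o(\sqrt m)\Big).$$
For binary labels, 90% accuracy and 90% confidence, each example multiplies the attainable forte by $1.8$ to first order. The coefficient of $\sqrt m$ is about $2.17$.

### B. Chosen Examples

If the training set is fixed in advance, the loss disappears. For each possible $c_S$, choose $\lfloor1/q\rfloor$ hypotheses at random, and let the algorithm output one of them uniformly. The expected forte is at least $1-(1-p)^{\lfloor1/q\rfloor}\sim\lfloor1/q\rfloor p$. The factor $e^{-\Theta(\sqrt m)}$ is therefore the cost of not controlling which examples arrive.

### C. Imbalanced Labels

Take binary labels with $\pi(1)=\eta<1/2$, zero-one loss, and $0<\varepsilon<\eta$. Write $d$ for binary divergence and $H$ for binary entropy. The binary rate-distortion formula [17] gives
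$$\Lambda=\min_{\varepsilon\le u\le1/2}\big\{d(u\|\eta)+(1-\alpha)(H(u)-H(\varepsilon))\big\}.$$
The expression is strictly convex, with stationary point $\operatorname{logit}u=(\operatorname{logit}\eta)/\alpha$. So there is a threshold at
$$\alpha_c=\operatorname{logit}\eta\,/\operatorname{logit}\varepsilon.$$

Below it, $P^*$ always predicts the majority label. No algorithm then improves on the forte of that constant rule by more than $e^{o(\sqrt n)}$, although the Markov bound leaves room for a factor of about $e^{m\,d(\varepsilon\|\eta)}$. Above it, using the data enlarges the forte exponentially. For $\eta=0.3$ and $\varepsilon=0.1$, the training set must cover about 39% of the instance space before this happens.

### D. Proliferation of Learning Algorithms

How many classifiers are needed so that every concept favors at least one? At least $1/\rho^*$ are necessary.

Conversely, shifting all labels by a fixed vector modulo $K$ turns an algorithm into another with a shifted favorable set. After more than $(n\ln K)/\rho^*$ random shifts of an optimal algorithm, the expected number of uncovered concepts is below one. Theorem 1 thus determines the logarithm of the required number to within $o(\sqrt m)+O(\ln n)$.

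## VII. Conclusion

For learning from random examples, the famine of favorable problems is more severe than Markov's inequality suggests. We have determined its extent to second order. The best algorithms treat labels as a noisy codeword and decode it, and any classifier with comparable breadth must pass abruptly from chance performance to success.

We have not determined the size of the $o(\sqrt m)$ remainder. The second-order term in Theorem 2 for nonunique minimizers also remains open.

## VIII. Appendix: Proofs

Throughout, $m\to\infty$ and $m/n\to\alpha<1$. A bar denotes an average over all $n$ coordinates. We use three published facts.

- **Poincaré inequality [15].** Let $U$ be a uniform $t$-subset of $[n]$. Obtain $U'$ by exchanging a uniform element of $U$ for a uniform element outside it. For every function $\phi$,
$$\operatorname{Var}\phi(U)\le\frac{t(n-t)}{2n}\,\mathbb E(\phi(U)-\phi(U'))^2.$$
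- **Sampling CLT [16].** If uniformly bounded vectors $x_1,\dots,x_n$ of fixed dimension have empirical covariance tending to $\Sigma$, then $\sigma^{-1}\sum_{i\in S}(x_i-\bar x)$ converges in law to $N(0,\Sigma)$.
- **Types [17].** Sequences of length $n$ over a fixed alphabet have $n^{O(1)}$ empirical distributions, or types. Type classes and conditional type classes have sizes $e^{nH+O(\ln n)}$, where $H$ is the corresponding entropy or conditional entropy.

**Lemma 1 (Log-Likelihood Ratios).** *Let $x\sim P$ on a finite set.*

1. *If $R$ is a measure of total mass $B$, then $\Pr\big(\ln\frac{P(x)}{R(x)}<-a\big)\le Be^{-a}$.*
2. *If $R$ is a distribution and $D=D(P\|R)$, then $\mathbb E\big|\ln\frac{P(x)}{R(x)}\big|\le D+\sqrt{2D}$.*
3. *Suppose also that $x$ is a vector, and reveal its coordinates in uniformly random order. The log-likelihood ratio of the revealed coordinates has nonnegative expected increments, with sum $D$. If $R$ is a product distribution, these expected increments are nondecreasing.*

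*Proof.* For (1), sum the inequality $P(x)<e^{-a}R(x)$. For (2), the negative part has expectation at most $\sum_x(R(x)-P(x))^+\le\sqrt{D/2}$, by Pinsker's inequality.

The first assertion of (3) is the chain rule. For the second, let $V\subset V'$ and $i\notin V'$. The expected increments from revealing $i$ after $V'$ and after $V$ differ by
$$\mathbb E\ln\frac{P(x_i\mid x_{V'})}{P(x_i\mid x_V)},\tag{1}$$
which is an average of divergences. ∎

By concavity, part (2) also holds for averages of divergences.

For the next two lemmas, $c$ has an arbitrary distribution $\mu$ on $\mathcal Y^n$, and $Q$ is a fixed positive distribution on $\mathcal Y$. Define
$$\iota(U)=\ln\frac{\mu(c_U)}{\prod_{i\in U}Q(c_i)},\qquad \Delta_i(V)=\iota(V\cup\{i\})-\iota(V).$$
Each increment $\Delta_i(V)$ is at most $-\ln\min Q$, and has an exponential lower tail by Lemma 1(1). Its moments of each order are therefore uniformly bounded.

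Let $d_s=\mathbb E\Delta_i(V)$ for a uniform $s$-set $V$ and a uniform $i\notin V$. By Lemma 1(3), $d_s$ is nonnegative and nondecreasing.

**Lemma 2 (Concentration).** *Let $U$ be a uniform $t$-set independent of $c$. For any functions $a_i(c)$,*
$$\mathbb E\operatorname{Var}\Big(\iota(U)-\sum_{i\in U}a_i(c)\ \Big|\ c\Big)\le2t\,\mathbb E(\Delta_i(V)-a_i(c))^2,$$
*where $V$ is a uniform $(t-1)$-set and $i\notin V$ is uniform. In particular, $\iota(U)=\mathbb E[\iota(U)\mid c]+O_P(\sqrt t)$.*

*Proof.* Exchanging $i$ for $i'$ changes the function by $(\Delta_{i'}(V)-a_{i'})-(\Delta_i(V)-a_i)$, where $V=U\setminus\{i\}$. Apply the Poincaré inequality for each $c$. ∎

Now let $h$ be an algorithm's output. Let $W(y\mid z)$ be a conditional distribution, possibly depending on $m$, with entries bounded away from zero. Put $j(y,z)=\ln(W(y\mid z)/Q(y))$ and
$$X=\iota([n])-\iota(S)-\sum_{i\notin S}j(c_i,h_i)=\ln\frac{\mu(c_{S^c}\mid c_S)}{\prod_{i\notin S}W(c_i\mid h_i)}.$$
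Given $(S,c_S)$, the hypothesis is independent of $c$. Hence Lemma 1(1) gives
$$\Pr(\iota(S)<-a)\le e^{-a},\qquad\Pr(X<-a)\le e^{-a}.\tag{2}$$

**Lemma 3 (Gaussian Fluctuations of Sample Information).** *Fix $g:\mathcal Y\to\mathbb R$ and bounded random variables $(J,\Gamma)$. Let $\mathcal E$ be an event determined by $(S,c,h)$ such that:*

*(a) $\Pr(\mathcal E\mid c)\ge q-o_P(1)$;*

*(b) on $\mathcal E$, $|\iota(S)|+|X|\le nm^{-1/3}$;*

*(c) uniformly on $\mathcal E$, the empirical law of $(j(c_i,h_i),g(c_i))_{i\notin S}$ converges weakly to the law of $(J,\Gamma)$.*

*Then for each $m$ we can choose a concept and a number $b$ so that the following hold, conditionally on that concept. We have $\Pr(\mathcal E)\ge q-o(1)$. There is a random variable $\xi$ with $\iota(S)=b+\sigma\xi$ on $\mathcal E$. With*
$$\zeta=\sigma^{-1}\sum_{i\in S}(g(c_i)-\bar g),$$
*the pair $(\xi,\zeta)$ converges in law to a centered Gaussian with the covariance of $(J,\Gamma)$.*

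*Proof.* We will use the following consequence of (a), which we call *transfer*: if an event $\mathcal B$ depends only on $c$ and $\Pr(\mathcal B\cap\mathcal E)\to0$, then $\Pr(\mathcal B)\to0$.

Order $S^c$ uniformly at random, independently of $(c,h)$ given $S$. Let $B_k$ consist of its first $k$ elements. Put $k_0=\lceil m^{3/4}\rceil$ and $I=\mathbb EJ$.

*Step 1: on $\mathcal E$, a few further labels behave as $W$ predicts.* Define
$$X_k=\iota(S\cup B_k)-\iota(S)-\sum_{i\in B_k}j(c_i,h_i).$$
Condition on $(S,c_S,h)$. Let $\mu'$ be the conditional law of $c_{S^c}$, let $\omega=\mu'(\mathcal E)$ and $\nu=\mu'(\cdot\mid\mathcal E)$, and let $R=\bigotimes_{i\notin S}W(\cdot\mid h_i)$. On $\mathcal E$,
$$X_k=\ln\frac{\nu(c_{B_k})}{R(c_{B_k})}-\ln\frac{\nu(c_{B_k})}{\mu'(c_{B_k})}.\tag{3}$$
We have $D(\nu\|\mu')=\ln(1/\omega)$ and, by (b), $D(\nu\|R)\le nm^{-1/3}+\ln(1/\omega)$. Also
$$\mathbb E[\ln(1/\omega)\mid\mathcal E]=\mathbb E[\omega\ln(1/\omega)]/\Pr(\mathcal E)=O(1).$$

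Apply Lemma 1(3) to both terms of (3), and average given $\mathcal E$. The first term has nondecreasing expected increments with sum $O(nm^{-1/3})$. Since $n-m-2k_0$ is of order $n$, each of its first $2k_0$ expected increments is $O(m^{-1/3})$. The second term has nonnegative expected increments with sum $O(1)$. So its expected increment is $O(1/k_0)$ at some index $k_1\in(k_0,2k_0]$. Lemma 1(2) now gives
$$\max_{k\le2k_0}\mathbb E\big[|X_k|\bigm|\mathcal E\big]=O(m^{5/12}),\qquad \mathbb E\big[|X_{k_1}-X_{k_1-1}|\bigm|\mathcal E\big]\to0.\tag{4}$$

Given $(S,c,h)$, the sum $\sum_{i\in B_k}j(c_i,h_i)$ has variance $O(k)$ and mean
$$\frac{k}{n-m}\big(\iota([n])-\iota(S)-X\big).$$
Set $\gamma(c)=\iota([n])/(n-m)$. By (b) and (4), for $k\in\{k_0,k_1\}$,
$$\iota(S\cup B_k)-\iota(S)=k\gamma(c)+o_P(\sqrt m)\quad\text{on }\mathcal E.\tag{5}$$
By (b) and (c), $\gamma(c)=I+o(1)$ on $\mathcal E$. By transfer, $\gamma(c)\to I$ in probability.

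*Step 2: the expected increments become constant.* Let
$$A(c)=k_0^{-1}\,\mathbb E[\iota(S\cup B_{k_0})-\iota(S)\mid c].$$
By Lemma 2, the difference inside this expectation equals $k_0A(c)+O_P(\sqrt m)$. Comparing with (5) and using transfer, we get $A(c)\to I$ in probability.

Both $A(c)$ and $\gamma(c)$ have bounded second moments, so their expectations also tend to $I$. That is,
$$\sum_{s=m}^{m+k_0-1}d_s=k_0(I+o(1)),\qquad\sum_{s=0}^{n-1}d_s=(n-m)(I+o(1)).$$
By monotonicity, the first equation gives $d_s\ge I-o(1)$ for $s\ge m+k_0$. For such $s$, the second gives
$$(n-s)d_s+(s-m-k_0)(I-o(1))\le(n-m)(I+o(1)).$$
With $\kappa=(1-\alpha)^2/2$, we conclude that
$$d_s=I+o(1)\quad\text{uniformly for }m+k_0\le s\le(1-\kappa)n.\tag{6}$$
This statement is no longer conditional on $\mathcal E$.

*Step 3: each increment is nearly a function of $c$ and $i$.* Put $t=m+k_1$. Choose $i$ uniformly, and let $V,V'$ be independent uniform $(t-1)$-subsets of $[n]\setminus\{i\}$. The complement of $V\cup V'$ has size $(1-\alpha)^2n+o_P(n)$. So $|V\cup V'|\le(1-\kappa)n$ with probability tending to one.

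Condition on any such value $s$ of $|V\cup V'|$. By symmetry, the expectation of $\Delta_i(V\cup V')-\Delta_i(V)$ is $d_s-d_{t-1}$, which is $o(1)$ by (6). This difference is a log-likelihood ratio as in (1), so it tends to zero in probability by Lemma 1(2). The same holds for $V'$.

Hence $\Delta_i(V)-\Delta_i(V')\to0$ in probability. Bounded fourth moments give convergence in $L^2$. Defining $a_i(c)=\mathbb E[\Delta_i(V)\mid c,i]$, we obtain
$$\mathbb E(\Delta_i(V)-a_i(c))^2\to0.\tag{7}$$

If $i$ is the $k_1$-th element of $S^c$, then $X_{k_1}-X_{k_1-1}=\Delta_i(S\cup B_{k_1-1})-j(c_i,h_i)$. So (4) and (7) imply
$$\frac1{n-m}\sum_{i\notin S}|a_i(c)-j(c_i,h_i)|=o_P(1)\quad\text{on }\mathcal E.$$
Since $S$ is independent of $c$, the average of any bounded function of $(a_i(c),g(c_i))$ over $S^c$ differs from its average over $[n]$ by $o_P(1)$. By (c) and transfer, the empirical law of $(a_i(c),g(c_i))_{i\in[n]}$ converges in probability to the law of $(J,\Gamma)$.

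Now clip the $a_i(c)$ to a fixed interval containing the support of $J$ in its interior. This changes a vanishing expected fraction of them. It preserves the convergence just proved, and it preserves (7) by the fourth-moment bound.

*Step 4: linearization.* By Lemma 2 and (7), for some function $b'(c)$,
$$\iota(S\cup B_{k_1})=b'(c)+\sum_{i\in S\cup B_{k_1}}(a_i-\bar a)+o_P(\sqrt m).$$
The terms indexed by $B_{k_1}$ contribute $O_P(\sqrt{k_1})=o_P(\sqrt m)$. Subtracting (5), with $b(c)=b'(c)-k_1\gamma(c)$, gives
$$\iota(S)=b(c)+\sum_{i\in S}(a_i-\bar a)+o_P(\sqrt m)\quad\text{on }\mathcal E.\tag{8}$$

By Markov's inequality, we can fix a sequence of concepts along which (a) and (8) hold conditionally and the empirical laws in Step 3 converge. Define $\xi=(\iota(S)-b(c))/\sigma$ on $\mathcal E$, and $\xi=\sigma^{-1}\sum_{i\in S}(a_i-\bar a)$ elsewhere. The sampling CLT completes the proof. ∎

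### Proof of Theorem 1

Write $\beta=\Phi^{-1}((1+q)/2)$.

*Upper bound.* Let $\mathcal C$ be the favorable set of an algorithm, and write $\rho=pe^{-L}$. Markov's inequality gives $L\ge\ln q$. Suppose $L\le x\sigma$ along a subsequence, for a constant $x>0$. We show that $x\ge2\beta\sqrt v$.

Take $\mu$ uniform on $\mathcal C$, $Q$ uniform on $\mathcal Y$, and $g=0$. Let $\varepsilon_m=r/(n-m)$. Set $W(y\mid z)=1-\varepsilon_m$ when $y=z$, and $W(y\mid z)=\varepsilon_m/(K-1)$ otherwise.

Given $(S,c_S,h)$, the concept is uniform on a set of size
$$|\mathcal C|K^{-m}e^{\iota(S)}=K^{n-m}p\,e^{\iota(S)-L}.$$
At most $K^{n-m}p$ of these concepts yield success. Therefore
$$\Pr(\text{success},\ \iota(S)>L+\ln m)\le1/m.\tag{9}$$
Let $\mathcal E$ be the event that the algorithm succeeds, $X\ge-\ln m$, and
$$-\ln m\le\iota(S)\le L+\ln m.\tag{10}$$
By (2) and (9), success without $\mathcal E$ has probability at most $3/m$. Every concept in $\mathcal C$ is favorable, so condition (a) holds.

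Let $N$ be the number of errors on $S^c$, and let $\theta_m$ be $\theta$ evaluated at $\varepsilon_m$. Put $I_m=\ln K-H(\varepsilon_m)-\varepsilon_m\ln(K-1)$. Then
$$\sum_{i\notin S}j(c_i,h_i)=(n-m)I_m+\theta_m(r-N).$$
Also $\iota([n])=L-\ln p$, and the type estimate gives $-\ln p\le(n-m)I_m+O(\ln n)$. Hence on $\mathcal E$,
$$-\ln m\le X\le L+O(\ln n)-\theta_m(r-N).$$
Since $N\le r$, this and (10) prove (b). They also show that $r-N=o(n)$, which proves (c) with $\operatorname{Var}J=v$.

By Lemma 3 and (10), a variable converging in law to $N(0,v)$ lies in a deterministic interval of length $x+o(1)$ with probability at least $q-o(1)$. Among intervals of a given length, the centered one has the greatest Gaussian mass. Thus $q\le2\Phi(x/(2\sqrt v))-1$, as required.

*Lower bound.* Fix $\beta'>\beta$ and put $s=\sigma\sqrt{\varepsilon(1-\varepsilon)}$. Define
$$e_0=\Big\lfloor\frac{mr-n\beta's}{n-m}\Big\rfloor,\qquad e_1=e_0+\lfloor2\beta's\rfloor,\qquad w=r+e_0.$$
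Then $e_0/m\to\varepsilon$, $w/n\to\varepsilon$, and $mw/n=e_0+\beta's+O(1)$.

Let $N_a(e)=\binom ae(K-1)^e$. The ratio $N_a(e-1)/N_a(e)$ increases with $e$, and tends to $\exp(-\theta)<1$ when $e/a\to\varepsilon$. Consequently $\sum_{e'\le e}N_a(e')=O(N_a(e))$ in this range, and
$$N_m(e_0)/N_m(e_1)=\exp\big(-2\beta'\theta s+o(\sqrt m)\big).$$

Choose independent uniform prototypes $z^1,\dots,z^M\in\mathcal Y^n$, where
$$M=\Big\lfloor\frac{K^m}{m\sum_{e\le e_1}N_m(e)}\Big\rfloor\to\infty.$$
The algorithm outputs the first prototype with at most $e_1$ training errors, or $z^1$ if there is none.

Fix an index $u$, its prototype, and a concept $c$ at Hamming distance $w$ from it. By the sampling CLT, the number of training errors of $z^u$ lies in $[e_0,e_1]$ with probability tending to $2\Phi(\beta')-1>q$. In that case, $z^u$ makes at most $w-e_0=r$ errors on $S^c$.

Averaged over the other prototypes, the probability that any of them has at most $e_1$ training errors is at most $1/m$. For at least half of their choices it is therefore at most $2/m$.

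Call $(u,c)$ *good* if, on concept $c$, the algorithm selects index $u$ and succeeds with probability at least $q$. For large $m$, the expected number of good pairs is at least $MN_n(w)/2$. Each concept belongs to at most $1/q$ good pairs. Since $N_n(w)\ge N_m(e_0)N_{n-m}(r)$, some choice of prototypes satisfies
$$\rho\ge\frac q2K^{-n}MN_m(e_0)N_{n-m}(r)\ge p\exp\big(-2\beta'\theta s-o(\sqrt m)\big).$$
Finally, $\theta s=\sigma\sqrt v$. Let $\beta'\downarrow\beta$. ∎

**Lemma 4 (Form of the Optimizer).** *In Theorem 2, let $P^*$ be any minimizer. Then $Q=P_Y^*$ is positive and $\mathbb E_{P^*}\ell=\varepsilon$. There are $\lambda>0$ and a positive conditional distribution $W$, with $P^*(y,z)=P_Z^*(z)W(y\mid z)$, such that $j=\ln(W/Q)$ and $g=\ln(Q/\pi)$ satisfy*
$$g(y)+(1-\alpha)\big[j(y,z)+\lambda(\ell(y,z)-\varepsilon)\big]\ge\Lambda\tag{11}$$
*for all $y,z$. Equality holds on the support of $P^*$, and $\ell$ is not constant on that support.*

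*Proof.* We have
$$f(P)=\alpha D(P_Y\|\pi)+(1-\alpha)D(P_{Y|Z}\|\pi\mid P_Z),$$
so $f$ is convex. Since $\varepsilon>\min\ell$, there is a Lagrange multiplier $\lambda\ge0$ for which $P^*$ minimizes $f+(1-\alpha)\lambda\mathbb E\ell$ over all distributions. The upper restriction on $\varepsilon$ gives $\Lambda>0$. Hence $\lambda>0$ and $\mathbb E_{P^*}\ell=\varepsilon$.

If $Q$ had a zero, mixing $P^*$ with a positive distribution would decrease this objective with infinite initial slope. So $Q$ is positive, and $D(P_Y\|\pi)$ is differentiable there. We may replace that term by its tangent $\mathbb Eg(Y)$, and $P^*$ remains a minimizer.

Define
$$W(y\mid z)=\frac{\pi(y)}{C(z)}\exp\Big(-\frac{\alpha g(y)}{1-\alpha}-\lambda\ell(y,z)\Big),$$
where $C(z)$ normalizes. The new objective equals $(1-\alpha)[D(P_{Y|Z}\|W\mid P_Z)-\mathbb E\ln C(Z)]$. Thus $P^*_{Y|Z}=W$, and $P_Z^*$ is supported on the maximizers of $C$.

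The left side of (11) is $-(1-\alpha)(\ln C(z)+\lambda\varepsilon)$. It is minimal on the support of $P^*$, and its expectation under $P^*$ is $\Lambda$. This proves (11).

Finally, if $\ell$ were constant on the support, some $z$ would have $\ell(\cdot,z)\equiv\varepsilon$, contrary to hypothesis. ∎

### Proof of Theorem 2

We use the notation of Lemma 4. By equality in (11), $(G_1,G_2)$ has the covariance of $(j,\lambda\ell)$.

*Lower bound.* This part does not need uniqueness. Choose $a,b$ with $\Pr(G_1<a,G_2<b)>q$. Such pairs exist with $a+b$ arbitrarily close to $\psi(q)$. Indeed, a Gaussian has connected support, so enlarging a quadrant in both coordinates strictly increases its mass whenever that mass lies in $(0,1)$.

Since $\ell$ is nonconstant on the support of $P^*$, there is a joint type $P_n$ with the same support such that $P_n=P^*+O(n^{-1/2})$ and
$$\lambda(n-m)(\varepsilon-\mathbb E_{P_n}\ell)=b\sigma+O(1).$$
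Put $\tau=m\mathbb E_{P_n}j-a\sigma$ and $M=\lceil e^\tau n^{-C_0}\rceil$, for a large constant $C_0$. Choose $M$ independent uniform prototypes of type $P_{n,Z}$. The algorithm outputs the first prototype $z$ with $\sum_{i\in S}j(c_i,z_i)\ge\tau$, or the first prototype if there is none.

For every $y$, we have $\sum_zP_Z^*(z)e^{j(y,z)}=1$. So a prototype with independent $P_Z^*$ coordinates passes the test with probability at most $e^{-\tau}$. Our prototype distribution is at most $n^{O(1)}$ times that product distribution, because $D(P_{n,Z}\|P_Z^*)=O(1/n)$. For large $C_0$, the probability that any of $M-1$ competing prototypes passes is therefore at most $1/n$.

Suppose $(c,z^u)$ has joint type $P_n$. Then $z^u$ passes the test and meets the loss requirement whenever
$$\sum_{i\in S}\big(j(c_i,z_i^u)-\bar j\big)\ge-a\sigma,\qquad \lambda\sum_{i\in S}\big(\ell(c_i,z_i^u)-\bar\ell\big)\ge-b\sigma+O(1).$$
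By the sampling CLT, the limit inferior of this probability exceeds $q$.

For each prototype, the concepts having this joint type have $\pi^n$-measure $\exp(-n\mathbb E_{P_n}[j+g]+O(\ln n))$. Count good pairs as in Theorem 1, now with weights $\pi^n(c)$. Using equality in (11), we get
$$\ln\rho^*\ge\tau-n\mathbb E_{P_n}[j+g]-O(\ln n)=-n\Lambda-(a+b)\sigma-O(\ln n).$$

*First-order upper bound.* Consider an algorithm with nonempty favorable set $\mathcal C$, and let $\mu=\pi^n(\cdot\mid\mathcal C)$. Let $\hat Q$ be the type of $c_S$, and $\hat P$ the joint type of $(c,h)$ on $S^c$.

The function $c_S\mapsto\prod_{i\in S}\hat Q(c_i)$ has total mass $n^{O(1)}$, because each type contributes at most one. For fixed $h$, the same holds for $c_{S^c}\mapsto\prod_{i\notin S}\hat P(c_i\mid h_i)$. Apply Lemma 1(1) with these two measures, and use $\mu(c)=\pi^n(c)/\rho$. With probability $1-o(1)$,
$$-\ln\rho\ge mD(\hat Q\|\pi)+(n-m)D(\hat P_{Y|Z}\|\pi\mid\hat P_Z)-O(\ln n).\tag{12}$$
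By Chebyshev's inequality, with probability $1-o(1)$ we also have
$$\|\hat Q-\hat P_Y\|_1\le n^{-2/5}.\tag{13}$$
Together these give $-\ln\rho\ge nf(\hat P)-o(n)$. Success has probability at least $q$ and implies $\mathbb E_{\hat P}\ell\le\varepsilon$. Hence $-\ln\rho\ge n\Lambda-o(n)$.

*Second-order upper bound.* Write $\rho=e^{-n\Lambda-L}$. Suppose $L\le x\sigma$ along a subsequence, for a real constant $x$. We show that $x\ge\psi(q)$.

Let $\mathcal E$ be the event that the algorithm succeeds, (12) and (13) hold, and both $\iota(S)$ and $X$ are at least $-\ln n$. Condition (a) follows using (2). On $\mathcal E$, the type $\hat P$ is feasible and $f(\hat P)\le\Lambda+o(1)$. Compactness and uniqueness give $\hat P\to P^*$ uniformly, which proves (c).

We have $\iota([n])=n\Lambda+L-\sum_{i=1}^ng(c_i)$. On success, summing (11) over $S^c$ gives
$$\sum_{i\notin S}j(c_i,h_i)\ge n\Lambda-\frac1{1-\alpha}\sum_{i\notin S}g(c_i)-O(1).$$
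Subtracting, we obtain
$$\iota(S)+X\le L-\frac{\sigma\zeta}{1-\alpha}+O(1).\tag{14}$$
By (13), $\sigma\zeta=O(n^{3/5})$ on $\mathcal E$. Together with the lower bounds on $\iota(S)$ and $X$, this proves (b).

Apply Lemma 3. Put $\xi'=-\xi-\zeta/(1-\alpha)$, so that $(\xi,\xi')$ converges in law to $(G_1,G_2)$. With $b$ from that lemma, put $a_n=(b+\ln n)/\sigma$. On $\mathcal E$, the bound $\iota(S)\ge-\ln n$ and inequality (14) give
$$-\xi\le a_n,\qquad-\xi'\le x-a_n+o(1).$$
These inequalities hold with probability at least $q-o(1)$, so tightness forces $a_n$ to be bounded. Pass to a subsequence on which $a_n\to a$. The portmanteau theorem and Gaussian symmetry give $\Pr(G_1\le a,\ G_2\le x-a)\ge q$. Therefore $x\ge\psi(q)$. ∎

### Proof of Theorem 3

Take $\mu$ and $Q$ uniform as in Theorem 1, now with $L=o(m)$. Inequality (9) still holds. So $\iota(S)\le L+\ln m=o(m)$ on an event whose conditional probability given $c$ is at least $q-o_P(1)$.

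Lemma 2 and transfer give $\mathbb E[\iota(S)\mid c]\le o_P(m)$. Since $\iota(S)\le m\ln K$, it follows that
$$\sum_{s<m}d_s=\mathbb E\iota(S)=o(m).$$
By monotonicity, $d_s=o(1)$ for every $s\le(1-\delta)m$.

Here $d_s$ is the expected divergence from uniform of an unseen label, given $s$ random examples. By Pinsker's inequality, every predictor has expected accuracy at most $1/K+\sqrt{d_s/2}=1/K+o(1)$. ∎
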